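\documentclass[12pt]{article}

\usepackage{times}
\usepackage{fullpage}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage[breaklinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\COR}{\mathrm{COR}}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\rank}{\mathtt{rank}}
\newcommand{\prank}{\mathtt{rank}_{\mathtt{psd}}}
\newcommand{\arank}[1]{\mathtt{rank}_{\surd}^{#1}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}

\begin{document}

\title{Constant-factor errors do not close the gap between\\ square root rank and PSD-rank}
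\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The $K$-approximate square root rank of a nonnegative matrix $A$ is the least rank of a real matrix $B$ with
$A(i,j)\le B(i,j)^2\le K A(i,j)$ for all $i,j$. We give explicit matrices with $N$ entries and positive semidefinite
(PSD) rank at most $17$ for which this quantity is $\Omega(N^c)$ for every fixed $K$, where $c>0$ depends on $K$.
With a larger constant in place of $17$, the same holds for complex square roots and for sums of any fixed number of
squares. We also find where the gap begins. For each fixed $K>1$ the approximate square root rank is bounded on
matrices of PSD-rank two and unbounded on matrices of PSD-rank three. The earlier separations of Fawzi et al.\ and of
Lee and Wei use square roots of primes, and we show that their lower bounds fail for every fixed $K>1$. Our lower bounds
use the smoothing effect of the Radon transform.
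\end{abstract}

\section{Introduction}
Given a nonnegative matrix $A$ and a number $K\ge1$, let $\arank{K}(A)$ be the least rank of a real matrix $B$ satisfying
\[
A\le B\circ B\le KA \enspace ,
\]
where the product $\circ$ and the inequalities are entrywise. For $K=1$ only the signs of the entries of $B$ can be
chosen, and we recover the square root rank. For $K>1$ their magnitudes can move as well, and we speak of the
approximate square root rank.

Interest in the square root rank comes from the positive semidefinite (PSD) rank, which for a slack matrix measures the
size of semidefinite descriptions of the polytope \cite{GPT13}. Requiring every factor in a PSD factorization to have
rank one turns the PSD-rank into the square root rank \cite{GRT13}. The gap between the two therefore tells us what is
gained from factors of higher rank. The same comparison arises in probabilistic modeling, where one asks whether a
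model that is a single square is as expressive as a sum of squares \cite{GSP19,WV24}.

The gap can be very large. Fawzi et al.\ \cite{FGP15} found matrices of nonnegative rank two, and hence PSD-rank at most
two, whose square root rank is full. Lee and Wei \cite{LW14} proved a lower bound of $3^{n/3-1}$ on the square root rank of a
matrix of slacks of the correlation polytope $\COR_n$. They observed that their argument also gives an exponential
bound for a matrix of nonnegative rank at most $\binom n2$, and they extended it to sums of squares that obey a rationality
condition. Strong lower bounds are now known for the PSD-rank itself, beginning with Lee, Raghavendra and Steurer
\cite{LRS15} and most recently in \cite{KL26,PP26}. These carry over to the square root rank, but by their nature they
cannot separate the two.

Both separations above rest on the fact that the square root of a prime does not lie in the field generated by the
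square roots of smaller primes. An arbitrarily small perturbation makes every entry the square of a rational number,
and the argument no longer applies. It is thus natural to ask whether the gap exists only because exact equality is
demanded. De las Cuevas, Klingler and Netzer \cite{DKN21} showed that many separations between ranks do disappear under
a fixed error in norm, although a separation can persist when the error shrinks with the size of the matrix
\cite{KND23}. In our setting, a fixed additive error on a matrix with entries in $[0,1]$ lets us replace the square root
by a polynomial of fixed degree, which gives a rank bounded in terms of the PSD-rank. Relative error is more demanding, yet
the lower bounds of \cite{FGP15,LW14} do not survive it either. For every fixed $K>1$ the examples of Fawzi et al.\ have
bounded approximate square root rank, and those of Lee and Wei have approximate square root rank
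$2^{O(\sqrt n\log^2n)}$ (Section~\ref{sec:perspective}).

We show that there are nevertheless separations that tolerate any constant factor. Our matrices have entries $|Yx|^2$,
where $x$ is an integer vector and $Y$ an integer matrix with two rows. When $x$ has $17$ coordinates, the PSD-rank is at
most $17$ and, for every fixed $K$, the approximate square root rank is at least a positive power of the size of the
matrix. The exponent depends on $K$. These matrices list the slacks of valid inequalities for $\COR_n$, not necessarily
facets, and in terms of $n$ the lower bound is $2^{\Omega(n)}$ (Corollary~\ref{cor:main}). More generally, for each fixed
$m\ge2$ we obtain a sum of $m$ squares of constant-rank matrices that needs polynomially large rank to be approximated by $m-1$
squares, with no rationality condition (Theorem~\ref{thm:main}). When $x$ has three coordinates we prove that the
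approximate square root rank still tends to infinity, though without a rate (Theorem~\ref{thm:three}). Since it is
bounded at PSD-rank two, this gives an exact threshold: for every fixed $K>1$,
\[
\sup\{\arank{K}(A):\prank(A)\le k\}<\infty\quad\text{if and only if}\quad k\le2 \enspace .
\]
To our knowledge, no unbounded gap between the two quantities was previously known for any fixed $K>1$.

The obstruction behind these results is that the length of a vector in the plane is not comparable to the absolute
value of a linear function. To use it we must differentiate a low-rank factorization that has no regularity of its own.
We get the regularity by averaging over affine subspaces. The smoothing property of such averages is classical
\cite{Nat86}, and the regularity of averaged matrix entries is also the mechanism behind Razborov's bounds on quantum
communication \cite{Raz03} and Lafforgue's strong property (T) \cite{Laf08}. Here the averages of $B\circ B$ alone reveal nothing, since
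the matrix being approximated already has small PSD-rank. We instead differentiate the moments of the factors.

\section{Preliminaries}

\subsection{Notations and definitions}
We write $|\cdot|$ for the Euclidean norm of the list of entries of a vector, matrix or tensor, $\|\cdot\|$ for the
operator norm, and $\ran$ for the range of a matrix. All projections are orthogonal.

The PSD-rank $\prank(A)$ is the least $k$ for which $A(i,j)=\Tr(E_iF_j)$ with real $k$-by-$k$ PSD matrices $E_i,F_j$. The
nonnegative rank $\rank_+(A)$ is the least $k$ for which this is possible with diagonal PSD matrices. The polytope
$\COR_n$ has vertices $zz^T$ for $z\in\{0,1\}^n$. By a \emph{matrix of slacks} of $\COR_n$ we mean a table of the values, at some of
the vertices, of affine functions that are nonnegative on $\COR_n$. As in the examples of \cite{LW14}, we do not require
these functions to define facets.

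For a function $f$ from $\R^m$ to a finite-dimensional Euclidean space and $\alpha\ge0$, the Sobolev norm is given by
\[
\|f\|_{H^\alpha}^2=\int(1+|\omega|^2)^\alpha|\hat f(\omega)|^2\,d\omega \enspace ,\qquad
\hat f(\omega)=\int e^{-2\pi i\omega^Tu}f(u)\,du \enspace .
\]

\subsection{Basic facts about approximate square root rank}
The quantity $\arank{K}(A)$ does not increase when $K$ grows or when we pass to a submatrix. It is unchanged by
transposition and by positive scalings of rows and columns. To bound it at PSD-rank two we use the following
refinement of Assouad's embedding theorem \cite{Ass83}, due to Gottlieb and Krauthgamer.

\begin{fact}[{\cite[Theorem 1.2]{GK15}}]\label{ft:snow}
For every $0<\eps<1/4$ there is a $D$ such that every finite $S\subset\R^3$ admits a map $\Phi:S\to\R^D$ with
$|z-z'|\le|\Phi(z)-\Phi(z')|^2\le(1+\eps)^2|z-z'|$ for all $z,z'\in S$.
\end{fact}

\begin{corollary}\label{cor:two}
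If $K>1$ and $\prank(A)\le2$, then $\arank{K}(A)$ is bounded by a function of $K$.
\end{corollary}
\begin{proof}
Discard zero rows and columns. After conjugating all factors by one generic rotation, their diagonal entries are
positive. After scaling rows and columns they have the form
\[
E_i=\begin{bmatrix}1&u_i\\u_i&u_i^2+\alpha_i^2\end{bmatrix},\qquad
F_j=\begin{bmatrix}s_j^2+\beta_j^2&-s_j\\-s_j&1\end{bmatrix} \enspace .
\]
Then $A(i,j)=|z_i-z_j'|^2$ for $z_i=(u_i,\alpha_i,0)$ and $z_j'=(s_j,0,\beta_j)$. Apply Fact~\ref{ft:snow} with
$(1+\eps)^4\le K$, and take $B(i,j)=|\Phi(z_i)-\Phi(z_j')|^2$. This matrix has rank at most $D+2$.
\end{proof}

\subsection{Basic facts about smoothing}
We need the Sobolev embedding theorem and a standard estimate for compositions.

\begin{fact}\label{ft:sobolev}
If $\alpha>j+m/2$, then a function $f$ on $\R^m$ with finite $H^\alpha$ norm agrees almost everywhere with a $C^j$ function
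whose derivatives of order at most $j$ are bounded by $C\|f\|_{H^\alpha}$. Here $C$ depends only on $\alpha$ and $m$.
\end{fact}

\begin{fact}[{\cite[Lemma A.9]{Tao06}}]\label{ft:moser}
Let $\Phi$ be a smooth map from a finite-dimensional Euclidean space to itself with $\Phi(0)=0$, and let $\alpha\ge0$. Then
$\|\Phi(f)\|_{H^\alpha}\le C\|f\|_{H^\alpha}$ for bounded functions $f$ on $\R$, where $C$ depends only on $\Phi$, $\alpha$ and an upper
bound on $\sup|f|$.
\end{fact}

Let $\cX=[0,1]^h$ and $\cY=[0,1]^{m\times h}$. For bounded, compactly supported, vector-valued Borel functions $f$ on
$\cX\times\R^m$ and $g$ on $\cY\times\R^m$, define
\[
Rf(Y,u)=\int_{\cX}f(x,u-Yx)\,dx \enspace ,\qquad R^*g(x,u)=\int_{\cY}g(Y,u+Yx)\,dY \enspace .
\]
The next lemma is the classical smoothing property of the Radon transform (see \cite{Nat86}), which we prove in
the form that we need.

\begin{lemma}\label{lem:smooth}
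For every $\alpha\ge0$,
\[
\int_{\cY}\|Rf(Y,\cdot)\|_{H^{\alpha+h/2}}^2\,dY\le(m+1)^{h/2}\int_{\cX}\|f(x,\cdot)\|_{H^\alpha}^2\,dx \enspace .
\]
The same inequality holds for $R^*$ and $g$, with $\cX$ and $\cY$ interchanged.
\end{lemma}
\begin{proof}
Take Fourier transforms in $u$. At frequency $\omega$, the map $R$ acts as the operator $U_\omega:L^2(\cX)\to L^2(\cY)$ with
kernel $e^{-2\pi i\omega^TYx}$, and $R^*$ acts as its adjoint. Clearly $\|U_\omega\|\le1$. If we fix all rows of $Y$ but the
$j$th, and integrate that row over all of $\R^h$, then Plancherel's theorem gives $\|U_\omega\|^2\le|\omega_j|^{-h}$. Hence
\[
\|U_\omega\|^2\le\max(1,|\omega_1|,\ldots,|\omega_m|)^{-h}\le\left(\frac{m+1}{1+|\omega|^2}\right)^{h/2} \enspace ,
\]
and integrating over $\omega$ proves both statements.
\end{proof}

\section{Approximate square root rank at constant PSD-rank}
This section contains the polynomial lower bound. We treat sums of $m-1$ squares from the start, as this costs nothing
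extra. The case $m=2$ is the square root rank.

We first consider factorizations whose moments vary smoothly. The following theorem concerns a product
$ba\in\R^{m-1}$ whose length is comparable to $|u-s|$, where $u,s\in\R^m$. If this product were a differentiable function
of $u-s$, its derivative at zero would have a kernel, which is impossible. The proof constructs a substitute for the derivative.

\begin{theorem}\label{thm:key}
For all $m\ge2$ and $K\ge2$ there are positive integers $d,C$ with the following property. Let $\eta>0$ and
$\Lambda\ge\max(2,r)$. For each $u$ in the closed unit ball of $\R^m$, let $\mu_u$ be a finitely supported distribution on
vectors $a\in\R^r$ with $|a|\le\Lambda$, and $\nu_u$ one on matrices $b\in\R^{(m-1)\times r}$ with $|b|\le\Lambda$. Assume:
\begin{enumerate}
\item[(i)] The functions $u\mapsto\E_{\mu_u}a^{\otimes j}$ for $1\le j\le4d$, and $\sigma(u)=\E_{\nu_u}b^Tb$, are $C^2$.
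Their first and second derivatives along any unit vector have norm at most $\Lambda$.
\item[(ii)] For all $u,s$, all $a$ in the support of $\mu_u$ and all $b$ in the support of $\nu_s$,
\[
|u-s|-\eta\le|ba|\le\sqrt K\,|u-s|+\eta \enspace .
\]
\end{enumerate}
Then $\eta\ge\Lambda^{-C}$.
\end{theorem}

\begin{proof}
Throughout, $O(1)$ depends only on $m$ and $K$.

\smallskip\noindent\emph{A polynomial that detects a kernel.}
Let $V$ be a finite set of unit vectors in $\R^m$ that comes within distance $1/(4\sqrt K)$ of every unit vector. Put
\[
\phi(z)=\left(1-\frac{|z|^2}{K}\right)^{2d}\quad(z\in\R^{m-1}) \enspace ,\qquad\delta=\left(1-\frac1{4K}\right)^{2d} \enspace ,
\]
where $d$ is large enough that $|V|(1-1/K)^{2d}\le\delta/2$. Every $L\in\R^{(m-1)\times m}$ satisfies
\begin{equation}\label{eq:test}
\sum_{v\in V}\phi(Lv)\ge\delta \enspace .
\end{equation}
Indeed, all terms are nonnegative. If $\|L\|\le2\sqrt K$, then a $v\in V$ close to a unit vector in the kernel of $L$ has $|Lv|\le1/2$,
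so $\phi(Lv)\ge\delta$. Otherwise a $v\in V$ close to a top singular vector has $|Lv|\ge\frac34\|L\|\ge\frac32\sqrt K$, so
$\phi(Lv)\ge1$.

\smallskip\noindent\emph{The derivative.}
We may assume $\eta\le1$. Define $\eps,\gamma\in(0,1]$ by $\eta=\eps^2$ and $\eps=\gamma^{4d+1}$. Let $S$ be the PSD square
root of $\sigma(0)$ and $S^+$ its pseudoinverse. The rows of every $b$ in the support of $\nu_0$ lie in the range of $S$,
and $\E_{\nu_0}|bS^+|^2=\rank(S)\le r$. We can therefore fix one such $b$ with $b=\beta S$ and $|\beta|^2\le r$. Let
$\Pi$ project onto the span of the eigenvectors of $S$ with eigenvalue less than $\gamma$. Setting $e=\beta\Pi S$ and
$w=\beta(I-\Pi)S^+$, we have
\[
b=e+w\sigma(0) \enspace ,\qquad|e|\le\sqrt r\,\gamma \enspace ,\qquad|w|\le\sqrt r/\gamma \enspace .
\]
For $a\in\R^r$ define the $(m-1)$-by-$m$ matrix $L(a)$ by
\[
L(a)v=-w\,\partial_v\sigma(0)\,a \enspace .
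\]

Fix $v\in V$. We claim that $L(a)v$ is close to $ba/\eps$ when $a$ is drawn from $\mu_{\eps v}$. For $a$ in the support of
$\mu_{\eps v}$, assumption (ii) with $s=u=\eps v$ gives $|\sigma(\eps v)a|\le\Lambda\eta$. By Taylor's theorem,
\begin{equation}\label{eq:taylor}
|w\sigma(0)a-\eps L(a)v|\le|w|\left(\Lambda\eta+\tfrac12\Lambda^2\eps^2\right)\le\Lambda^3\eps^2/\gamma\le\Lambda^3\gamma\eps \enspace .
\end{equation}
We bound the remaining term $ea$ in two ways. Since $|Sa|^2=\E_{b'\sim\nu_0}|b'a|^2$, assumption (ii) shows that for any $u$ and any
$a$ in the support of $\mu_u$,
\begin{equation}\label{eq:sup}
|ea|\le\sqrt r\,|Sa|\le\sqrt r\,(\sqrt K|u|+\eta) \enspace .
\end{equation}
Next consider $\psi(\tau)=\E_{\mu_{\tau v}}|ea|^2$. This function is nonnegative, $\psi(0)\le r\eta^2$ by
\eqref{eq:sup}, and $|\psi''|\le\Lambda|e|^2$ by (i). Thus
\begin{equation}\label{eq:mean}
\psi(\eps)\le\psi(\eps)+\psi(-\eps)\le2r\eta^2+r\Lambda\gamma^2\eps^2\le2\Lambda^2\gamma^2\eps^2 \enspace .
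\end{equation}
By \eqref{eq:taylor}, \eqref{eq:sup} and \eqref{eq:mean}, the difference $\Delta(a)=L(a)v-ba/\eps$ satisfies
\[
|\Delta(a)|\le\Lambda^{O(1)}\ \text{ on the support of }\mu_{\eps v} \enspace ,\qquad
\E_{\mu_{\eps v}}|\Delta(a)|\le\Lambda^{O(1)}\gamma \enspace .
\]
It is important that the first of these bounds does not involve $\gamma$.

\smallskip\noindent\emph{Comparing the directions.}
By (ii), for $a$ in the support of $\mu_{\eps v}$ the vector $ba/\eps$ is within distance $\eps$ of the set
$\{1\le|z|\le\sqrt K\}$, on which $\phi\le(1-1/K)^{2d}$. On a ball of radius $\Lambda^{O(1)}$ around the origin, $\phi$ has Lipschitz
constant $\Lambda^{O(1)}$. It follows that
\[
\E_{\mu_{\eps v}}\phi(L(a)v)\le(1-1/K)^{2d}+\Lambda^{O(1)}\gamma \enspace .
\]
Expanding the power gives $\phi(L(a)v)=\sum_{j=0}^{4d}\langle c_j,a^{\otimes j}\rangle$ with
$|c_j|\le\Lambda^{O(1)}\gamma^{-4d}$. So by (i), replacing $\mu_{\eps v}$ with $\mu_0$ changes the expectation by at most
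$\Lambda^{O(1)}\gamma^{-4d}\eps=\Lambda^{O(1)}\gamma$. Now all directions refer to the same distribution, and we can sum over
$v$ and apply \eqref{eq:test}:
\[
\delta\le\E_{\mu_0}\sum_{v\in V}\phi(L(a)v)\le\frac\delta2+\Lambda^{O(1)}\gamma \enspace .
\]
Hence $\gamma\ge\Lambda^{-O(1)}$, and so $\eta=\gamma^{8d+2}\ge\Lambda^{-O(1)}$.
\end{proof}

\subsection{Application to the correlation polytope}
All of our lower bounds concern the following family.

\begin{definition}\label{def:G}
For positive integers $k,m,T$, the matrix $G_{k,m,T}$ has rows indexed by $x\in\{-T,\ldots,T\}^k$, columns indexed by
$Y\in\{-T,\ldots,T\}^{m\times k}$, and entries $|Yx|^2$.
\end{definition}

As $|Yx|^2=\Tr(xx^T\,Y^TY)$, this matrix has PSD-rank at most $k$. It is also the sum of the entrywise squares of $m$ matrices
of rank at most $k$, one for each row of $Y$. With one square fewer the rank must be polynomially large.

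\begin{theorem}\label{thm:main}
Fix $m\ge2$ and $K\ge1$, and let $k=3m+11$. There is a $c>0$, depending on $m$ and $K$, such that for every $T$, all real
matrices $B_1,\ldots,B_{m-1}$ with
\[
G_{k,m,T}\le\sum_{j=1}^{m-1}B_j\circ B_j\le K\,G_{k,m,T}
\]
satisfy $\max_j\rank(B_j)\ge cT^c$.
\end{theorem}

\begin{proof}
We may assume $K\ge2$. Implied constants again depend only on $m$ and $K$. Let $r$ be the rank of the block matrix
$[B_1\ \cdots\ B_{m-1}]$, so that $r\le(m-1)\max_j\rank(B_j)$. Choose $r$ of its rows that span a parallelepiped of maximum
volume. By Cramer's rule, every row is a combination of these with coefficients in $[-1,1]$. Thus
\[
(B_1(x,Y),\ldots,B_{m-1}(x,Y))^T=b(Y)a(x) \enspace ,
\]
where $a(x)\in[-1,1]^r$ and $b(Y)$ is an $(m-1)$-by-$r$ matrix with entries of size $O(T^2)$.

We first pass to real indices. Let $h=m+5$ and $D=h+2$. For real $x$ and $Y$ with entries in $[-D,D]$, put
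$a_x=a(\lfloor Tx/D\rfloor)$ and $b_Y=(D/T)^2\,b(\lfloor TY/D\rfloor)$, rounding entrywise. Then $|a_x|$ and $|b_Y|$ are
$O(\sqrt r)$, and for some positive $\eta=O(1/T)$,
\begin{equation}\label{eq:real}
|Yx|-\eta\le|b_Ya_x|\le\sqrt K\,|Yx|+\eta \enspace .
\end{equation}
As $k=2h+m+1$, we can restrict to indices of the form
\[
x=(x_1,x_2,\xi,1) \enspace ,\qquad Y=\begin{bmatrix}Y_1&Y_2&I_m&-\zeta\end{bmatrix} \enspace ,
\]
with $x_1,x_2\in\cX$, $Y_1,Y_2\in\cY$ and $\xi,\zeta\in[-D,D]^m$. For these, $Yx=(\xi+Y_1x_1)-(\zeta-Y_2x_2)$.

Suppose that $x_2$ and $Y_1$ are fixed. For $|u|,|s|\le1$, let $\mu_u$ be the distribution of $a_x$ when $x_1$ is uniform and
$\xi=u-Y_1x_1$. Let $\nu_s$ be the distribution of $b_Y$ when $Y_2$ is uniform and $\zeta=s+Y_2x_2$. Every such pair has $Yx=u-s$.
So \eqref{eq:real} gives assumption (ii) of Theorem~\ref{thm:key}, whatever $x_2$ and $Y_1$ are.

It remains to choose $x_2$ and $Y_1$ so that (i) holds. With $d$ as in Theorem~\ref{thm:key}, define
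\[
f_{x_2}(x_1,\xi)=(a_x^{\otimes j})_{j=1}^{4d} \enspace ,\qquad g_{Y_1}(Y_2,\zeta)=b_Y^Tb_Y \enspace ,
\]
extended by zero for $\xi,\zeta\notin[-D,D]^m$. Both are bounded by $(2r)^{O(1)}$. The moments in (i) are exactly the functions
$Rf_{x_2}(Y_1,\cdot)$ and $R^*g_{Y_1}(x_2,\cdot)$. Lemma~\ref{lem:smooth} with $\alpha=0$ gives
\[
\int_{\cX}\int_{\cY}\left(\|Rf_{x_2}(Y_1,\cdot)\|_{H^{h/2}}^2+\|R^*g_{Y_1}(x_2,\cdot)\|_{H^{h/2}}^2\right)dY_1\,dx_2\le(2r)^{O(1)} \enspace .
\]
Fix $x_2$ and $Y_1$, with all entries nonzero, for which the integrand is at most $(2r)^{O(1)}$. Both functions are then continuous, by
dominated convergence: for any given $u$ and almost every $x_1$, no coordinate of $u-Y_1x_1$ is an integer multiple of $D/T$, and
likewise for $s+Y_2x_2$ and almost every $Y_2$. Since $h/2>2+m/2$, Fact~\ref{ft:sobolev} now gives (i) with $\Lambda=(2r)^{O(1)}$.
Theorem~\ref{thm:key} yields $\eta\ge(2r)^{-O(1)}$, that is, $T\le(2r)^{O(1)}$.
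\end{proof}

\begin{corollary}\label{cor:main}
Fix $K\ge1$. The following hold with $c>0$ and all implied constants depending on $K$.
\begin{enumerate}
\item[(a)] The matrix $G_{17,2,T}$ has PSD-rank at most $17$, and $\arank{K}(G_{17,2,T})=\Omega(N^c)$, where $N=(2T+1)^{51}$ is its
number of entries.
\item[(b)] For all large $n$, there is a matrix of slacks of $\COR_n$ with PSD-rank at most $17$ and $K$-approximate square root
rank $2^{\Omega(n)}$.
\item[(c)] Every complex matrix $B$ with $G_{20,3,T}\le B\circ\overline B\le K\,G_{20,3,T}$ has rank $\Omega(T^c)$.
\end{enumerate}
\end{corollary}
\begin{proof}
Part (a) is Theorem~\ref{thm:main} for $m=2$. For (b), let $l=\lfloor n/17\rfloor$ and $T=2^{l-1}-1$. Write each coordinate of $x$
as $\sum_{i=0}^{l-1}2^iz_i-T$, using its own block of $l$ bits of $z\in\{0,1\}^n$. Then $|Yx|^2$ is a nonnegative quadratic
polynomial in $z$, and since $z_i=z_i^2$ it is an affine function of $zz^T$. So $G_{17,2,T}$ is a matrix of slacks of $\COR_n$. For
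(c), apply Theorem~\ref{thm:main} with $m=3$ to the real and imaginary parts of $B$, each of which has rank at most $2\,\rank(B)$.
\end{proof}

In the terminology of Goucha and Gouveia \cite{GG21}, part (c) is a lower bound on phaseless rank.

\section{An extension to PSD-rank three}
We needed $17$ coordinates so that one averaging step would produce two derivatives. We now show that three
coordinates are enough for an unbounded gap. By Corollary~\ref{cor:two}, for $K>1$ the PSD-rank cannot be lowered further.

\begin{theorem}\label{thm:three}
The matrices $G_{3,2,T}$ have PSD-rank at most $3$, and for every fixed $K\ge1$,
\[
\lim_{T\to\infty}\arank{K}(G_{3,2,T})=\infty \enspace .
\]
\end{theorem}

The proof takes place in the plane. For $x=(p,\xi)$ and $y=(q,\zeta)$ in $\R^2$, let
\[
t(x,y)=\xi+\zeta+pq \enspace .
\]
We regard $x$ as a point and $y$ as the line $\{x:t(x,y)=0\}$. Note that points and lines play symmetric roles. Recall that a
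set is \emph{comeager} if it contains a countable intersection of dense open sets. The following lemma says that, however rough a
continuous function is, there is a place where its span along a line varies differentiably with the line. Its proof follows that
of the theorem.

\begin{lemma}\label{lem:regular}
Let $\cG\subseteq\R^2$ be comeager and let $a:\cG\to\R^r$ be continuous. There are a point $x_0\in\cG$, a line $y_0$ through
$x_0$, and a $C^1$ family of projections $\Pi(\tau)$ of $\R^r$, defined for $\tau$ near $0$, such that:
\begin{enumerate}
\item[(a)] $\Pi(t(x,y_0))\,a(x)=0$ for all $x\in\cG$ near $x_0$;
\item[(b)] $\ker\Pi(0)$ is spanned by some of the vectors $a(x)$ with $x\in\cG$ on $y_0$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
The sequence is nondecreasing, so suppose that it is bounded. By clearing denominators and taking limits, the same bound holds for
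every finite matrix $[\,|Yx|^2\,]$ with real indices $x\in\R^3$ and $Y\in\R^{2\times3}$. We use the indices
\[
(p,\xi,1)^T\qquad\text{and}\qquad\begin{bmatrix}q&1&\zeta\\0&0&\lambda\end{bmatrix},\quad0<\lambda\le1 \enspace ,
\]
for which the entry is $t(x,y)^2+\lambda^2$. Each entry of an approximate square root ranges over a compact set, and a bound on the rank is a closed
condition. By Tychonoff's theorem, this whole infinite matrix has an approximate square root $B$ of finite rank $r$. Choose a
nonsingular $r$-by-$r$ submatrix $B(I,J)$, and factor $B=B(\cdot,J)\,B(I,J)^{-1}B(I,\cdot)$. This gives vectors $a(x)$ and
$b(y,\lambda)$ in $\R^r$ with
\begin{equation}\label{eq:plane}
t(x,y)^2+\lambda^2\le\langle a(x),b(y,\lambda)\rangle^2\le K\left(t(x,y)^2+\lambda^2\right) \enspace ,
\end{equation}
where $a$ is locally bounded and $b(y,\cdot)$ is bounded for each $y$.

The inequalities \eqref{eq:plane} remain true on the closure of the graph of $a$. This closed set has nonempty compact fibers, so
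it contains the graph of a Borel function \cite[Theorem 18.18]{Kec95}. We may therefore assume that $a$ is Borel. Its restriction
to some comeager set $\cG$ is then continuous \cite[Theorem 8.38]{Kec95}, and we can apply Lemma~\ref{lem:regular}.

Let $b_\lambda=b(y_0,\lambda)$ and $e_\lambda=(I-\Pi(0))b_\lambda/\lambda$. The vector $e_\lambda$ lies in $\ker\Pi(0)$. By (b) and
\eqref{eq:plane}, its inner products with a fixed basis of that space are at most $\sqrt K$ in absolute value, so $e_\lambda$ is
bounded. Pass to a sequence $\lambda\to0$ along which $b_\lambda\to b$ and $e_\lambda\to e$.

Fix $\theta\in\R$. As $\cG$ is dense, we can pick $x_\lambda\in\cG$ tending to $x_0$ such that $\tau_\lambda=t(x_\lambda,y_0)$
satisfies $\tau_\lambda/\lambda\to\theta$. By (a),
\[
\frac{\langle a(x_\lambda),b_\lambda\rangle}{\lambda}
=\left\langle a(x_\lambda),\ e_\lambda+\frac{\Pi(0)-\Pi(\tau_\lambda)}{\lambda}\,b_\lambda\right\rangle
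\longrightarrow\langle a(x_0),e\rangle-\theta\,\langle a(x_0),\Pi'(0)b\rangle \enspace .
\]
The limit is an affine function of $\theta$, so it is constant or has a zero. But \eqref{eq:plane} says that its square is at
least $\theta^2+1$ for every $\theta$, a contradiction.
\end{proof}

We turn to Lemma~\ref{lem:regular}. An average over lines in the plane gains only half a derivative, so we will
alternate between points and lines. Raising regularity in stages like this is a familiar strategy for functional
equations \cite{Jar05}.

A \emph{flag} is a pair $(x,y)$ with $t(x,y)=0$. The flags form a copy of $\R^3$, with coordinates $(p,y)$ or $(x,q)$. A
\emph{window} is a nonempty open set of flags. The points of a window and the lines of a window are those that occur in its
flags, and each of these two sets is open. We first show how to find windows on which spans are stable.

\begin{lemma}\label{lem:span}
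Let $\cG$ be a set of points and $\cL$ a dense set of lines such that $\cG$ is dense in every line of $\cL$. Let $P$ be a continuous
matrix-valued function on those points of a window $\Omega$ that lie in $\cG$. For a window $\Omega'\subseteq\Omega$ and a line
$y\in\cL$ of $\Omega'$, put
\[
S_{\Omega'}(y)=\sum_{x\in\cG,\ (x,y)\in\Omega'}\ran P(x) \enspace .
\]
Then $\Omega'$ can be chosen so that:
\begin{enumerate}
\item[(a)] $S_{\Omega'}(y)$ has constant dimension and depends continuously on $y$;
\item[(b)] every window $\Omega''\subseteq\Omega'$ has a line $y\in\cL$ with $S_{\Omega''}(y)=S_{\Omega'}(y)$.
\end{enumerate}
The same holds with points and lines interchanged.
\end{lemma}
\begin{proof}
Choose a window $\Omega^*\subseteq\Omega$ that minimizes $j=\max_y\dim S_{\Omega^*}(y)$. If $y_i\to y$ among the lines of $\Omega^*$ in
$\cL$, then each point of $\cG$ on $y$ is a limit of points of $\cG$ on $y_i$. So each vector of $S_{\Omega^*}(y)$ is a limit
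of vectors of $S_{\Omega^*}(y_i)$. It follows that the lines where the dimension is $j$ form a set $\cL\cap W$ with $W$ open, and that
$S_{\Omega^*}$ is continuous on this set. Take $\Omega'=\{(x,y)\in\Omega^*:y\in W\}$. Then (a) holds, and (b) follows from the
minimality of $j$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:regular}]
Let $\cL$ be the set of lines in which $\cG$ is dense. The Kuratowski--Ulam theorem \cite[Theorem 8.41]{Kec95} states that a
comeager subset of a product of two Polish spaces has comeager many comeager sections. It shows that $\cL$ is dense
among the lines with any given value of $q$. It also shows that $\cL$ is dense among the lines through \emph{any} given point
$(p_0,\xi_0)$, because $(q,p)\mapsto(p,\xi_0-(p-p_0)q)$ is a homeomorphism onto a dense open set when restricted to $p\ne p_0$.

\smallskip\noindent\emph{Continuity.}
We apply Lemma~\ref{lem:span} three times, starting from the window $\{0<p,q<1\}$.

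First apply it to the column vector $a$, with the sets $\cG$ and $\cL$. We get a window $\Omega_1$ and spaces $S(y)$ of some
constant dimension $j$. For the lines $y\in\cL$ of $\Omega_1$, let $Q(y)$ be the projection with kernel $S(y)$.

Next apply it to $Q$, with points and lines interchanged, using $\cL$ and the set of all points. We get a window
$\Omega_2\subseteq\Omega_1$ and a continuously varying space at every point $x$ of $\Omega_2$. Let $P(x)$ be the projection with this
space as its kernel. By construction, $Q(y)P(x)=0$ for $(x,y)\in\Omega_2$ with $y\in\cL$, and $P(x)a(x)=a(x)$ for the points $x\in\cG$ of
$\Omega_2$.

Finally apply it to $P$, using all points and all lines. We get a window $\Omega_3\subseteq\Omega_2$ and a continuously
varying space $S'(y)$ of constant dimension on all lines of $\Omega_3$. If $y\in\cL$, then $S'(y)$ is contained in $S(y)$, and it contains every
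$a(x)$ with $x\in\cG$ and $(x,y)\in\Omega_3$. Part (b) of the first application gives $S'(y)=S(y)$ for one such line, and hence, by
dimension, for all of them. So $Q$ extends continuously to all lines of $\Omega_3$, as the projection with kernel $S'(y)$.

We now have continuous projections with $Q(y)P(x)=0$ on all of $\Omega_3$. By part (b) of the third and second applications, every
window $\Omega\subseteq\Omega_3$ has a line $y_1$ and a point $x_1$ such that
\begin{equation}\label{eq:spans}
\ker Q(y_1)=\sum_{(x,y_1)\in\Omega}\ran P(x) \enspace ,\qquad\ker P(x_1)=\sum_{(x_1,y)\in\Omega}\ran Q(y) \enspace .
\end{equation}
These properties are symmetric in $P$ and $Q$.

\smallskip\noindent\emph{Differentiability.}
Call a function $\alpha$-regular on an open subset of $(0,1)\times\R$ if it agrees there with a bounded Borel function $f$ for which
$\int_0^1\|f(p,\cdot)\|_{H^\alpha}^2\,dp<\infty$. We claim that for $\alpha=0,\frac12,1,\frac32,2$, every window
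$\Omega\subseteq\Omega_3$ has a point near which $P$ is $\alpha$-regular and a line near which $Q$ is $\alpha$-regular. This is clear for
$\alpha=0$. By symmetry, it suffices to deduce the claim for $Q$ at $\alpha+\frac12$ from the claim for $P$ at $\alpha$.

Shrink $\Omega$ so that it consists of all flags in $U\times W$, where $U$ is an open set of points of $\Omega_3$ on which $P$ is
$\alpha$-regular and $W$ is an open set of lines of $\Omega_3$. Take $y_1$ as in \eqref{eq:spans}. Finitely many points suffice in that sum. Let
$\chi\ge0$ be a smooth function with compact support in $U$ that is positive at these points, and put
\[
\rho(q,\zeta)=\int_0^1(\chi P)(p,-\zeta-pq)\,dp=R(\chi P)(q,-\zeta) \enspace .
\]
This is a bounded continuous function whose values are PSD matrices. Multiplication by $\chi(p,\cdot)$ is bounded on $H^\alpha$,
uniformly in $p$. So Lemma~\ref{lem:smooth} with $m=h=1$ shows that $\rho$ is $(\alpha+\frac12)$-regular on $(0,1)\times\R$.

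We have $\ran\rho(y)\subseteq\ker Q(y)$ for $y\in W$, with equality at $y_1$. Hence $\rho(y)$ has rank exactly $j$ for $y$ near $y_1$,
and $I-Q(y)$ is the spectral projection for its $j$ largest eigenvalues. On symmetric matrices near $\rho(y_1)$ these eigenvalues
stay apart from the others, so this spectral projection is a smooth function of the matrix. Multiplying it by a cutoff gives a
smooth map $\Phi$ on all symmetric matrices, with $\Phi(0)=0$ and $Q=I-\Phi(\rho)$ near $y_1$. By Fact~\ref{ft:moser}, applied for each
$q$, the function $Q$ is $(\alpha+\frac12)$-regular near $y_1$. This proves the claim.

Take $\alpha=2$. Since $Q$ is continuous, Fact~\ref{ft:sobolev} gives a value $q_0$ and an open interval of lines $(q_0,\zeta)$ of $\Omega_3$ on
which $Q$ is $C^1$ in $\zeta$. Choose $y_0=(q_0,\zeta_0)\in\cL$ in this interval and $x_0\in\cG$ with $(x_0,y_0)\in\Omega_3$, and set
$\Pi(\tau)=Q(q_0,\zeta_0-\tau)$. A point $x\in\cG$ near $x_0$ forms a flag of $\Omega_3$ with the line $(q_0,\zeta_0-t(x,y_0))$. As
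$a(x)=P(x)a(x)$, this gives (a). Part (b) holds because $\ker\Pi(0)=S(y_0)$.
\end{proof}

\section{Perspective}\label{sec:perspective}
We close by showing that different matrices were needed, and that a better analysis of the earlier ones would not have given these results. The examples of Fawzi
et al.\ \cite{FGP15} have nonnegative rank two. No family of bounded nonnegative rank can serve our purpose.

\begin{proposition}\label{prop:nonneg}
If $K>1$ and $\rank_+(A)\le k$, then $\arank{K}(A)$ is bounded by a function of $k$ and $K$.
\end{proposition}
\begin{proof}
Consider the monomials $z^\theta=\prod_lz_l^{\theta_l}$ with $\theta\in\R_{\ge0}^k$ and $\sum_l\theta_l=1/2$, where $0^0=1$. We claim that
their span is dense in the continuous functions on the simplex $\Sigma=\{z\ge0:\sum_lz_l=1\}$. If not, a nonzero signed measure $\pi$
annihilates them all. Let $\Sigma_J$ be the set of points with support $J$, and take a maximal $J$ such that $\pi$ has a nonzero restriction to $\Sigma_J$.
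Then $\int_{\Sigma_J}z^\theta\,d\pi=0$ whenever $\theta$ has support $J$. By analytic continuation this remains true at $\theta+i\tau$,
for all $\tau\in\R^J$ with $\sum_l\tau_l=0$. So the image of the measure $z^\theta\pi$ on $\Sigma_J$ under the map $z\mapsto(\log z_l)_{l\in J}$,
taken modulo the all-ones vector, has zero Fourier transform. This map is a homeomorphism and $z^\theta>0$ on $\Sigma_J$, a contradiction.

Hence some finite combination $g$ of these monomials satisfies $1\le g\le\sqrt K$ on $\Sigma$. Write $A(i,j)=\sum_lu_{il}v_{jl}$ with
nonnegative factors, and put $B(i,j)=g(u_{i1}v_{j1},\ldots,u_{ik}v_{jk})$. As $g$ is homogeneous of degree $1/2$, we have
$A\le B\circ B\le KA$. Each monomial contributes a matrix of rank at most one.
\end{proof}

Lee and Wei \cite{LW14} work with the matrices $M_n(x,y)=(x^Ty-1)(x^Ty-2)$ and $F_n(x,y)=x^Ty\,(x^Ty-1)$, indexed by
$x,y\in\{0,1\}^n$, and show that both have square root rank $2^{\Omega(n)}$. This fails already at relative error $2^{-n^{0.49}}$. The
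reason is approximation by polynomials of degree about $\sqrt n$, an idea that Kaniewski, Lee and de Wolf \cite{KLW15} used to bound the PSD-rank of approximations to the
slack matrix of the matching polytope.

\begin{proposition}\label{prop:LW}
For $n\ge3$ and $0<\eps\le1$, both $\arank{1+\eps}(M_n)$ and $\arank{1+\eps}(F_n)$ are at most $n^{O(\sqrt n\log(n/\eps))}$.
\end{proposition}
\begin{proof}
The function $z^{-1/2}$ is analytic and bounded by $\sqrt2$ inside the ellipse through $1/2$ with foci $1$ and $n$. Its Chebyshev series on $[1,n]$, truncated at degree $D$,
therefore has error $O(\sqrt n\,(1+1/\sqrt n)^{-D})$ \cite[Theorem 8.2]{Tre13}. So for $0<\delta<1$ there is a polynomial $g$ of degree
$O(\sqrt n\log(n/\delta))$ with $|\sqrt z\,g(z)-1|\le\delta$ on $[1,n]$. Define
\begin{align*}
g_F(z)&=z(z-1)\,g(z)\,g(z-1) \enspace ,\\
g_M(z)&=zg(z)^2\,g_F(z-1)+\left(1-zg(z)^2\right)(z-1)(z-2)/\sqrt2 \enspace .
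\end{align*}
For $z=0,1,\ldots,n$ we have $g_F(z)=(1+O(\delta))\sqrt{z(z-1)}$ and $g_M(z)=(1+O(\delta n))\sqrt{(z-1)(z-2)}$. Take $\delta$ to be a small
constant times $\eps/n$, substitute $z=x^Ty$, and rescale. A polynomial of degree $D$ in $x^Ty$ gives a matrix of rank at most $(n+1)^D$.
\end{proof}

Three questions remain open. The proof of Theorem~\ref{thm:three} uses compactness, and we do not know whether the growth at PSD-rank
three is polynomial. We do not know whether the exponent in Theorem~\ref{thm:main} can be made independent of $K$. Finally, we do not
know whether the bound in Proposition~\ref{prop:nonneg} can be polynomial in $k$. The matrix $F_n$, which has nonnegative rank at most
$\binom n2$, is a natural test case for this last question.

\begin{thebibliography}{DKN21}

\bibitem[Ass83]{Ass83} P.~Assouad. Plongements lipschitziens dans $\R^n$. \emph{Bull. Soc. Math. France}, 111:429--448, 1983.

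\bibitem[DKN21]{DKN21} G.~De las Cuevas, A.~Klingler, and T.~Netzer. Approximate tensor decompositions: disappearance of many separations. \emph{J. Math. Phys.}, 62, 2021. arXiv:2004.10219.

\bibitem[FGP$^+$15]{FGP15} H.~Fawzi, J.~Gouveia, P.~Parrilo, R.~Robinson, and R.~Thomas. Positive semidefinite rank. \emph{Math. Program.}, 153:133--177, 2015.

\bibitem[GG21]{GG21} A.~P. Goucha and J.~Gouveia. The phaseless rank of a matrix. \emph{SIAM J. Appl. Algebra Geom.}, 5, 2021. arXiv:1909.02417.

\bibitem[GK15]{GK15} L.-A. Gottlieb and R.~Krauthgamer. A nonlinear approach to dimension reduction. \emph{Discrete Comput. Geom.}, 54, 2015. arXiv:0907.5477.

\bibitem[GPT13]{GPT13} J.~Gouveia, P.~Parrilo, and R.~Thomas. Lifts of convex sets and cone factorizations. \emph{Math. Oper. Res.}, 38:248--264, 2013.

\bibitem[GRT13]{GRT13} J.~Gouveia, R.~Robinson, and R.~Thomas. Polytopes of minimum positive semidefinite rank. \emph{Discrete Comput. Geom.}, 50:679--699, 2013.

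\bibitem[GSP$^+$19]{GSP19} I.~Glasser, R.~Sweke, N.~Pancotti, J.~Eisert, and J.~I. Cirac. Expressive power of tensor-network factorizations for probabilistic modeling. In \emph{NeurIPS}, 2019. arXiv:1907.03741.

\bibitem[J\'ar05]{Jar05} A.~J\'arai. \emph{Regularity Properties of Functional Equations in Several Variables}. Springer, 2005.

\bibitem[Kec95]{Kec95} A.~Kechris. \emph{Classical Descriptive Set Theory}. Springer, 1995.

\bibitem[KL26]{KL26} P.~Kothari and A.~Lin. Exponential lower bounds on semidefinite programming relaxations for CSPs. arXiv:2612.02300, 2026.

\bibitem[KLW15]{KLW15} J.~Kaniewski, T.~Lee, and R.~de Wolf. Query complexity in expectation. In \emph{ICALP}, 2015.

\bibitem[KND23]{KND23} A.~Klingler, T.~Netzer, and G.~De les Coves. Border ranks of positive and invariant tensor decompositions: applications to correlations. arXiv:2304.13478, 2023.

\bibitem[Laf08]{Laf08} V.~Lafforgue. Un renforcement de la propri\'et\'e (T). \emph{Duke Math. J.}, 143:559--602, 2008.

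\bibitem[LRS15]{LRS15} J.~R. Lee, P.~Raghavendra, and D.~Steurer. Lower bounds on the size of semidefinite programming relaxations. In \emph{STOC}, 2015.

\bibitem[LW14]{LW14} T.~Lee and Z.~Wei. The square root rank of the correlation polytope is exponential. arXiv:1411.6712, 2014.

\bibitem[Nat86]{Nat86} F.~Natterer. \emph{The Mathematics of Computerized Tomography}. Wiley and Teubner, 1986.

\bibitem[PP26]{PP26} N.~Pelleriti and S.~Pokutta. Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence. arXiv:2612.35578, 2026.

\bibitem[Raz03]{Raz03} A.~Razborov. Quantum communication complexity of symmetric predicates. \emph{Izv. Math.}, 67:145--159, 2003.

\bibitem[Tao06]{Tao06} T.~Tao. \emph{Nonlinear Dispersive Equations: Local and Global Analysis}. American Mathematical Society, 2006.

\bibitem[Tre13]{Tre13} L.~N. Trefethen. \emph{Approximation Theory and Approximation Practice}. SIAM, 2013.

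\bibitem[WV24]{WV24} B.~Wang and G.~Van den Broeck. On the relationship between monotone and squared probabilistic circuits. arXiv:2408.00876, 2024.

\end{thebibliography}

\end{document}
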